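\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newcommand{\var}{\operatorname{Var}}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\title{Optimal unbiased estimators: short proofs via\\ supporting lines and orthogonality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof of Kahal\'e's convex hull formula for the most efficient
truncation distribution of the coupled sum and independent sum estimators is
presented. Cost plus variance is written as one integral, whose integrand is
minimized pointwise by the supporting lines of the hull. The optimal
distribution is also shown to be unique. Kahal\'e's necessary and sufficient
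conditions for square-integrability, which link the formula to the estimators,
are derived from a single orthogonal expansion. All proofs are self-contained.
\end{abstract}

\section{Introduction}
In many simulation problems, the random variable of interest is only available
through approximations of increasing accuracy and cost. The multilevel method
of \citet{Giles} combines finitely many of these approximations.
\citet{McLeish} and \citet{RG} remove the remaining bias by cutting a
reweighted telescoping series at a random level. The resulting ``coupled sum''
and ``independent sum'' estimators have a variance and an expected cost that
both depend on the distribution of this level. By the efficiency criterion of
\citet{GW}, the distribution should minimize their product.

\citet{RG} give a sufficient condition for the variance to be finite, and
reduce the minimization to a combinatorial problem. \citet{Vihola} recovers
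their variance formulas within a larger class of estimators. Linear-time
algorithms for the problem with finitely many levels are given in
\citep{KahaleRDR,Cui}. \citet{Kahale} treats infinitely many levels. He
determines exactly when each estimator is square-integrable, and proves that
the optimal tail probabilities are the square roots of the normalized slopes
of a lower convex hull. Later, \citet{Zheng} describe the optimal infinite
sequence when costs double at each level and the variance terms decay nearly
geometrically. To my knowledge, the proofs in \citep{Kahale} are the only
earlier ones that cover his three theorems in their full generality.

This note gives simpler proofs of these theorems, which keep their original
numbers.
\begin{enumerate}
\item The main result, the convex hull formula (Theorem~\ref{th:hull}), is
obtained by minimizing an integrand pointwise. The original proof establishes
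several properties of the hull separately, replaces the data by their hull,
sums an infinite series by parts after controlling its boundary term, applies
the Cauchy--Schwarz inequality, and checks that the candidate loses nothing in
these steps. Here one supporting line inequality shows both that the candidate
is a distribution and that it minimizes the integrand. No auxiliary
proposition is needed, and uniqueness follows at once.
\item The square-integrability criterion for the coupled sum estimator
(Theorem~\ref{th:coupled}) is obtained by writing the estimator as an
orthogonal series. Sufficiency, unbiasedness and the second moment are read
from this series, and necessity takes one more paragraph. This replaces three
propositions, a Cauchy estimate along a subsequence and a dominated convergence
argument.
\item The criterion for the independent sum estimator
(Theorem~\ref{th:indep}) is deduced from the previous one by conditioning. The
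original proof runs the subsequence argument a second time.
\end{enumerate}
The estimators are defined in \S\ref{se:est}, and the optimal distribution is
described in \S\ref{se:opt}. These two sections also identify the ideas taken
from earlier work. \S\ref{se:conc} concludes, and the appendix contains the
three proofs.

\section{The two sum estimators}\label{se:est}
Write $\|X\|=\sqrt{E(X^2)}$. Throughout, $Y,Y_0,Y_1,\dots$ are
square-integrable random variables with $\|Y_n-Y\|\to0$, and $Y_{-1}=0$. Denote
by $K$ the set of positive nonincreasing sequences $(x_i:i\ge0)$ that tend to
$0$, and let $A=\{q\in K:q_0=1\}$. Given $q\in A$, let $N$ be a random
nonnegative integer with $\Pr(N\ge i)=q_i$, and set
\[
w_i=\frac1{q_{i+1}}-\frac1{q_i}\ge0,\qquad i\ge0.
\]

\subsection{The coupled sum estimator}
Take $N$ independent of $(Y_i:i\ge0)$. The coupled sum estimator is
\[
\bar Z=\sum_{i=0}^N\frac{Y_i-Y_{i-1}}{q_i}.
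\]
Theorem~\ref{th:coupled} computes its second moment, whether finite or not.

\begin{theorem}[\citealp{Kahale}]\label{th:coupled}
For $q\in A$, the identity
\begin{equation}\label{eq:coupled}
E(\bar Z^2)=\|Y\|^2+\sum_{i=0}^\infty w_i\|Y_i-Y\|^2
\end{equation}
holds in $[0,\infty]$. Thus $\bar Z$ is square-integrable exactly when the
series converges. In that case, $E(\bar Z)=E(Y)$.
\end{theorem}

The proof expands $\bar Z$ along the increments of the weights
$\mathbf 1\{N\ge i\}/q_i$ used by \citet{McLeish}. Up to scaling, these are the
increments of the counting process martingale of $N$, and their orthogonality
is classical in survival analysis (see \citealp{EJ,KW}). For necessity, the
plan of bounding stopped estimators along a subsequence is that of
\citet{Kahale}. The subsequence is chosen differently here, so that the bound
is immediate.

\subsection{The independent sum estimator}
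Let $N,\tilde\Delta_0,\tilde\Delta_1,\dots$ be independent, with
$\tilde\Delta_i$ distributed as $Y_i-Y_{i-1}$, and set
$v_i=\var(Y_i-Y_{i-1})$. The independent sum estimator is
\[
\tilde Z=\sum_{i=0}^N\frac{\tilde\Delta_i}{q_i}.
\]
Theorem~\ref{th:indep} is the counterpart of Theorem~\ref{th:coupled} for
$\tilde Z$.

\begin{theorem}[\citealp{Kahale}]\label{th:indep}
For $q\in A$, the identity
\begin{equation}\label{eq:indep}
E(\tilde Z^2)=(E(Y))^2+\sum_{i=0}^\infty
\Big(\frac{v_i}{q_i}+w_i\,(E(Y_i-Y))^2\Big)
\end{equation}
holds in $[0,\infty]$. Thus $\tilde Z$ is square-integrable exactly when the
series converges. In that case, $E(\tilde Z)=E(Y)$.
\end{theorem}

\section{Optimal distribution}\label{se:opt}
\subsection{The convex hull formula}
Let $0=t_0<t_1<\cdots$ tend to infinity, and let $\gamma=(\gamma_i:i\ge0)$ be a
positive sequence with limit $0$. For $x\in K$, define
\[
C(x)=\sum_{i=0}^\infty x_i(t_{i+1}-t_i),\qquad
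V(x)=\sum_{i=0}^\infty\Big(\frac1{x_i}-\frac1{x_{i-1}}\Big)\gamma_i,\qquad
R(x)=C(x)V(x),
\]
with the convention $x_{-1}=\infty$. All three quantities lie in $(0,\infty]$.
In the applications below, $C$ is an expected cost and $V$ is a variance.

The lower hull $\gamma'$ is the pointwise supremum of the real sequences
$g\le\gamma$ that are convex in $t$, meaning that
$(g_{i+1}-g_i)/(t_{i+1}-t_i)$ is nondecreasing in $i$. Suprema preserve
convexity, so the slopes
\[
\theta_i=\frac{\gamma'_{i+1}-\gamma'_i}{t_{i+1}-t_i},\qquad i\ge0,
\]
are nondecreasing. Theorem~\ref{th:hull} expresses the optimum in terms of
these slopes.

\begin{theorem}\label{th:hull}
Suppose that $R$ is finite at some point of $A$. Then every $\theta_i$ is
negative, the sequence $q^*_i=\sqrt{\theta_i/\theta_0}$ belongs to $A$, and
$q^*$ is the unique minimizer of $R$ on $A$. Furthermore,
\begin{equation}\label{eq:value}
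\sqrt{R(q^*)}
=\sum_{i=0}^\infty\sqrt{(\gamma'_i-\gamma'_{i+1})(t_{i+1}-t_i)}
=\frac12\int_0^\infty\min_{j\ge0}\Big(t_j+\frac{\gamma_j}{u^2}\Big)\,du
<\infty.
\end{equation}
\end{theorem}

This is Theorem~3.1 of \citet{Kahale}, where $t$ is denoted by $\vartheta$,
together with two by-products of the new proof: uniqueness and the integral in
\eqref{eq:value}. The proof combines two devices known for finite sequences.
\citet{Cui} pass from the product of cost and variance to a weighted sum.
\citet{JMZ} solve isotonic regression problems one level set at a time. The
role of the lower hull in isotonic regression is much older \citep{BBBB}.

The hypothesis $t_i\to\infty$ deserves a comment. \citet{Kahale} assumes it of
the simulation costs and uses it in his proof, but does not repeat it in the
statement of the theorem. It cannot simply be dropped.

\begin{example}\label{ex:bounded}
Let $t_i=1-2^{-i}$ and $\gamma_i=2^{-i}$. For $q_i=1/(i+1)$, we have
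$C(q)\le1$ and $V(q)=2$. But $\theta_i=-1$ for all $i$, so $q^*$ is constant
and does not belong to $A$.
\end{example}

Remark~\ref{re:bounded} shows that, for bounded $t$, the proof applies
unchanged whenever $q^*\in A$. It therefore covers every case in which the
statement without this hypothesis is true.

\subsection{The coupled sum estimator}
Let $t_i$ be the expected cost of generating $(Y_0,\dots,Y_{i-1})$. Let
$\gamma_0=\var(Y)$, and $\gamma_i=\|Y_{i-1}-Y\|^2$ for $i\ge1$. As in
\citep{Kahale}, suppose that $t$ increases strictly to infinity and that
$\gamma$ is positive. The expected cost of $\bar Z$ is $E(t_{N+1})=C(q)$. By
Theorem~\ref{th:coupled}, $V(q)$ is the variance of $\bar Z$ when $\bar Z$ is
square-integrable, and is infinite otherwise. Hence $q^*$ is the most efficient
choice, provided some choice has finite variance and finite expected cost.

\subsection{The independent sum estimator}
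Now let $t_i$ be the expected cost of generating
$(\tilde\Delta_0,\dots,\tilde\Delta_{i-1})$, and set
\[
\gamma_0=\sum_{j=0}^\infty v_j,\qquad
\gamma_i=(E(Y_{i-1}-Y))^2+\sum_{j=i}^\infty v_j\quad(i\ge1).
\]
Substituting $1/q_j=1+w_0+\dots+w_{j-1}$ and exchanging two sums of nonnegative
terms shows that the series in \eqref{eq:indep} equals $V(q)$. If it is finite
for some $q$, then $\gamma_0<\infty$ and $\gamma_i\to0$. Under the assumptions
of the previous subsection, $q^*$ is thus the most efficient choice for
$\tilde Z$.

\section{Conclusion}\label{se:conc}
Two representations account for the results of \citet{Kahale} on distributions
with infinite support. The coupled sum estimator is an orthogonal series, and
the square-integrability criterion is the convergence of the sum of the squared
norms of its terms. Cost plus variance is an integral over a threshold $u$, and
the best level for a given $u$ is the point where a line of slope $-u^2$
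supports the set $\{(t_j,\gamma_j):j\ge0\}$. This explains why the lower hull
determines the optimal distribution.

\appendix
\section{Proof of Theorem~\ref{th:coupled}}
Set $M_i=\mathbf 1\{N\ge i\}/q_i$ and $D_i=M_{i+1}-M_i$. Then $M_0=1$, and
$E(M_iM_j)=1/q_i$ for $i\le j$. Hence $D_j$ is orthogonal to $M_0,\dots,M_j$.
It follows that $1,D_0,D_1,\dots$ are orthogonal and that $\|D_j\|^2=w_j$.
Since $M_i=0$ for $i>N$, summing finitely many terms by parts gives
\begin{equation}\label{eq:expansion}
\bar Z=\sum_{i=0}^\infty M_i\big((Y-Y_{i-1})-(Y-Y_i)\big)
=Y+\sum_{i=0}^\infty(Y-Y_i)D_i.
\end{equation}
As $Y$ is the almost sure limit of a subsequence of $(Y_i)$, the variable $N$
is independent of $(Y,Y_0,Y_1,\dots)$. So the terms on the right of
\eqref{eq:expansion} are orthogonal, their squared norms are the terms on the
right of \eqref{eq:coupled}, and each $(Y-Y_i)D_i$ has mean zero. If the series
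in \eqref{eq:coupled} converges, then \eqref{eq:expansion} converges in $L^2$,
necessarily to its pointwise sum $\bar Z$. This yields \eqref{eq:coupled} and
$E(\bar Z)=E(Y)$.

It remains to show that the series converges when $E(\bar Z^2)<\infty$. Let
$a_n=\|\sum_{i=0}^n(Y_i-Y_{i-1})/q_i\|^2$, so that $E(\bar Z^2)=E(a_N)$ by
independence. Given $m$, choose $n\ge m$ with $a_n\le1+\inf_{j\ge m}a_j$. Then
$a_{N\wedge n}\le1+a_N$. The stopped sequence $(Y_{i\wedge n}:i\ge0)$ has limit
$Y_n$, and its series has finitely many nonzero terms. The case already proved
applies to it and gives
\[
\|Y_n\|^2+\sum_{i<n}w_i\|Y_i-Y_n\|^2=E(a_{N\wedge n})\le1+E(\bar Z^2).
\]
Let $m\to\infty$. By Fatou's lemma,
$\sum_{i\ge0}w_i\|Y_i-Y\|^2\le1+E(\bar Z^2)<\infty$.\qed

\section{Proof of Theorem~\ref{th:indep}}
Let $W=\sum_{i=0}^NE(Y_i-Y_{i-1})/q_i$. Conditionally on $N$, the variable
$\tilde Z$ has mean $W$ and variance $\sum_{i=0}^Nv_i/q_i^2$. Hence, in
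$[0,\infty]$,
\[
E(\tilde Z^2)=E(W^2)+\sum_{i=0}^\infty\frac{v_i}{q_i}.
\]
But $W$ is the coupled sum estimator for the constants $E(Y_i)$, which converge
to $E(Y)$. Theorem~\ref{th:coupled} therefore gives \eqref{eq:indep} and, when
the series converges, $E(\tilde Z)=E(W)=E(Y)$.\qed

\section{Proof of Theorem~\ref{th:hull}}
\paragraph{Supporting lines.}
Fix $u>0$. Since $t_j\to\infty$, some index $j$ minimizes $\gamma_j+u^2t_j$.
Let $k=k(u)$ be any such index. The sequence $\ell_j=\gamma_k-u^2(t_j-t_k)$ is
affine in $t$ and satisfies $\ell\le\gamma$. Hence $\ell\le\gamma'\le\gamma$,
with equality at $k$. Comparing $\ell$ and $\gamma'$ at the neighbours of $k$
gives
\begin{equation}\label{eq:support}
\theta_{k-1}\le-u^2\le\theta_k,
\end{equation}
where $\theta_{-1}=-\infty$. Now let $u\to0$. As
$\gamma_{k(u)}\le\gamma_j+u^2t_j$ for every $j$, we have $\gamma_{k(u)}\to0$,
and so $k(u)\to\infty$ because $\gamma$ is positive. Since $\theta$ is
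nondecreasing, the first inequality in \eqref{eq:support} shows that every
$\theta_i$ is negative, and the second that $\theta_i\to0$. Thus
$s_i=\sqrt{-\theta_i}$ defines an element $s$ of $K$, and $q^*=s/s_0\in A$.

\paragraph{Pointwise minimization.}
For $x\in K$ and $u>0$, let $n_x(u)$ be the index $i\ge0$ with
$x_i\le u<x_{i-1}$. Thus $n_x(u)>i$ exactly when $u<x_i$. By Tonelli's theorem
and $t_0=0$,
\begin{align*}
C(x)+V(x)
&=\sum_{i=0}^\infty\int_0^{x_i}(t_{i+1}-t_i)\,du
+\sum_{i=0}^\infty\int_{x_i}^{x_{i-1}}\frac{\gamma_i}{u^2}\,du\\
&=\int_0^\infty\Big(t_{n_x(u)}+\frac{\gamma_{n_x(u)}}{u^2}\Big)\,du.
\end{align*}
By \eqref{eq:support}, every minimizer $k$ of $t_j+\gamma_j/u^2$ satisfies
$s_k\le u\le s_{k-1}$. So, unless $u$ is one of the countably many terms of
$s$, the only minimizer is $n_s(u)$. Consequently,
\begin{equation}\label{eq:additive}
C(s)+V(s)=\int_0^\infty\min_{j\ge0}\Big(t_j+\frac{\gamma_j}{u^2}\Big)\,du
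\le C(x)+V(x)\qquad\text{for all }x\in K.
\end{equation}

\paragraph{Scaling.}
Let $q\in A$ with $R(q)<\infty$, and set $x=\sqrt{V(q)/C(q)}\,q$, so that
$C(x)=V(x)=\sqrt{R(q)}$. Since $R$ is invariant under scaling,
\eqref{eq:additive} gives
\begin{equation}\label{eq:chain}
2\sqrt{R(q^*)}=2\sqrt{C(s)V(s)}\le C(s)+V(s)\le C(x)+V(x)=2\sqrt{R(q)}.
\end{equation}
Hence $R(q^*)$ is finite and minimal. Taking $q=q^*$ forces equality throughout
\eqref{eq:chain}, so $C(s)=V(s)=\sqrt{R(q^*)}$. As the series in
\eqref{eq:value} is $C(s)$ term by term, this and \eqref{eq:additive} prove
\eqref{eq:value}.

Finally, any minimizer $q$ gives equality in \eqref{eq:additive}, with finite
integrals. Then $n_x=n_s$ almost everywhere. Since $x_i$ is the length of
$\{u>0:n_x(u)>i\}$, it follows that $x=s$, and so $q=q^*$.\qed

\begin{remark}\label{re:bounded}
The divergence of $t$ was used only for the existence of $k(u)$. Suppose
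instead that $t_j\to L<\infty$. If $k(u)$ exists for every $u>0$, the proof is
unchanged. Otherwise, for some $u>0$, the sequence $\gamma_j+u^2t_j$ has no
minimum, so all its terms exceed its limit $u^2L$. The affine sequence
$u^2(L-t_j)$ then lies below $\gamma$, hence below $\gamma'$. By convexity, for
$j>i$,
\[
\gamma_j\ge\gamma'_i+\theta_i(t_j-t_i)\ge u^2(L-t_i)+\theta_i(t_j-t_i).
\]
Letting $j\to\infty$ gives $\theta_i\le-u^2$ for all $i$. Thus $q^*\notin A$,
as in Example~\ref{ex:bounded}.
\end{remark}

\begin{thebibliography}{99}
\bibitem[Barlow et~al.(1972)]{BBBB}
Barlow, R.~E., Bartholomew, D.~J., Bremner, J.~M. and Brunk, H.~D. (1972).
\emph{Statistical Inference under Order Restrictions}. Wiley.

\bibitem[Cui et~al.(2021)]{Cui}
Cui, Z., Lee, C., Zhu, L. and Zhu, Y. (2021). On the optimal design of the
randomized unbiased Monte Carlo estimators. \emph{Operations Research Letters}
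49(4), 477--484.

\bibitem[Efron and Johnstone(1990)]{EJ}
Efron, B. and Johnstone, I.~M. (1990). Fisher's information in terms of the
hazard rate. \emph{Annals of Statistics} 18(1), 38--62.

\bibitem[Giles(2008)]{Giles}
Giles, M.~B. (2008). Multilevel Monte Carlo path simulation. \emph{Operations
Research} 56(3), 607--617.

\bibitem[Glynn and Whitt(1992)]{GW}
Glynn, P.~W. and Whitt, W. (1992). The asymptotic efficiency of simulation
estimators. \emph{Operations Research} 40(3), 505--520.

\bibitem[Jordan et~al.(2019)]{JMZ}
Jordan, A.~I., M\"uhlemann, A. and Ziegel, J.~F. (2019). Optimal solutions to
the isotonic regression problem. arXiv:1904.04761.

\bibitem[Kahal\'e(2019)]{Kahale}
Kahal\'e, N. (2019). Optimal unbiased estimators via convex hulls.
arXiv:1909.02876.

\bibitem[Kahal\'e(2020)]{KahaleRDR}
Kahal\'e, N. (2020). Randomized dimension reduction for Monte Carlo
simulations. \emph{Management Science} 66(3), 1421--1439.

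\bibitem[Klaassen and Wellner(2020)]{KW}
Klaassen, C.~A.~J. and Wellner, J.~A. (2020). Hardy's inequality and its
descendants. arXiv:2006.11818.

\bibitem[McLeish(2011)]{McLeish}
McLeish, D. (2011). A general method for debiasing a Monte Carlo estimator.
\emph{Monte Carlo Methods and Applications} 17(4), 301--315.

\bibitem[Rhee and Glynn(2015)]{RG}
Rhee, C.-H. and Glynn, P.~W. (2015). Unbiased estimation with square root
convergence for SDE models. \emph{Operations Research} 63(5), 1026--1043.

\bibitem[Vihola(2018)]{Vihola}
Vihola, M. (2018). Unbiased estimators and multilevel Monte Carlo.
\emph{Operations Research} 66(2), 448--462.

\bibitem[Zheng et~al.(2023)]{Zheng}
Zheng, C., Pan, J. and Wang, Q. (2023). Optimal distributions for randomized
unbiased estimators with an infinite horizon and an adaptive algorithm.
arXiv:2304.07797.
\end{thebibliography}
\end{document}
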